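# Kernel Methods for Dynamic Policies: Minimax Limits of Two-Period Evaluation and Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh, Xu, and Gretton estimate the effect of a fixed treatment sequence at a polynomial rate, under source conditions and without quantitative overlap. They leave open the case of policies that respond to the intermediate state. We determine how far their guarantee extends in their two-period model, with two treatment options per period, a state in a cube, and source exponent $c\in(1,2]$. Our upper bounds hold for any bounded continuous treatment kernel. Our lower bounds use binary treatment, the treatment kernel $(1+dd')/2$, and a sufficiently large source radius.

For every normalized characteristic state kernel with a Hölder feature map, we find the minimax risk of evaluating each state-dependent rule, and the minimax regret of planning, up to a factor $\log n$. For the Gaussian state kernel, the best polynomial exponent for a rule is $(c-1)/\max\{2c,\varrho\}$, where $\varrho$ is the order of the rule as an entire function. Thus probit rules are as easy as fixed sequences, while logit rules admit no polynomial rate. The minimax regret has exact order $\log\log n/\log n$. For a Matérn state kernel of integer Sobolev order $s$, it has order $n^{-(c-1)/\max\{2c,2s-1\}}$, up to a logarithm when $2c=2s-1$.

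## 1 Introduction

### 1.1 Motivation

A training program can assign two years of classes in advance, or it can choose the second year after seeing the results of the first. Singh, Xu, and Gretton [1] analyze the first kind of policy. They place source conditions on the outcome regression and on the conditional mean embedding of the intermediate state, and obtain the uniform rate $n^{-(c-1)/(2(c+1))}$. Their finite sample bound requires no lower bound on propensity scores, because the source conditions permit extrapolation to treatments that are rarely observed.

Appendix C.1 of [1] poses randomized, dynamic policies as an open problem. An extension looks plausible. The same regression and transition law identify the value of a dynamic policy, and a characteristic kernel loses no information about that law. We ask which dynamic policies inherit a polynomial rate, and whether the best policy can be learned at such a rate.

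### 1.2 Contribution

**Conceptual.** A dynamic policy integrates a function that generally lies outside the reproducing kernel Hilbert space (RKHS) of the state. We show that one approximation modulus of this function determines the minimax risk up to a factor $\log n$ (Theorems 2.1 and 2.2). The upper bound allows a general treatment kernel, and the lower bound uses $(1+dd')/2$.

**Algorithmic.** We split the integrand into pieces of increasing roughness and re-weight each piece with its own ridge penalty. The estimator uses the source exponent but no propensity scores.

**Statistical.** We compute the modulus for Gaussian and Matérn state kernels, with the results in Table 1. The Gaussian kernel is the one implemented in [1]. For it, the logarithmic regret persists in a randomized trial with a continuous dose and a first-order spline treatment kernel (Theorem 3.4).

Table 1: Minimax rates under Assumptions 2.1–2.4

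| State kernel | Task | Rate |
|---|---|---|
| any | evaluate a fixed sequence | $n^{-(c-1)/(2c)}$ |
| Gaussian | evaluate a probit rule | $n^{-(c-1)/(2c)}$ |
| Gaussian | evaluate an entire rule of order $\varrho\ge 2c$ | best exponent $(c-1)/\varrho$ |
| Gaussian | evaluate a nonconstant logit rule | vanishes, at no polynomial rate |
| Gaussian | evaluate a discontinuous rule | does not vanish |
| Gaussian | plan | $\log\log n/\log n$ |
| Matérn, integer order $s\ne c+\frac12$ | plan | $n^{-(c-1)/\max\{2c,2s-1\}}$ |

### 1.3 Re-weighting outside the RKHS

The following heuristic explains the form of the answer. Suppose that about $M$ of the $n$ individuals receive the first treatment. The source condition ties their transition law to that of the untreated, within distance $(M/n)^{(c-1)/2}$ in the embedding norm. Meanwhile, the data cannot detect a relative perturbation of size $M^{-1/2}$.

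A perturbation $M^{-1/2}\nu$ is therefore admissible and undetectable if $\nu$ has bounded total variation and embedding norm at most $M^{c/2}n^{-(c-1)/2}$. Such a measure has a small integral against RKHS functions. It may have a much larger integral against the maximum of two RKHS functions, or against the product of an RKHS function and a rule. We prove that the worst choice of $M$ and $\nu$ accounts for the whole risk, up to a logarithm.

### 1.4 Related work

The closest results are [1] and its successor [2]. The latter improves the exponent to $(c-1)/(2(c+1/b))$ under eigenvalue decay of order $b$. Both rate theorems concern fixed sequences. For a single period, Mou et al. [3] give instance-optimal bounds without strict overlap, and Kim and Wang [4] give lower bounds for continuous treatments.

Grünewälder et al. [5] bound the loss of planning with embeddings by an approximation error plus an RKHS norm times the embedding error. That tradeoff is essentially our modulus, a K-functional in the sense of interpolation theory [6]. With the rates of [1, 2], their argument evaluates the modulus at a scale no finer than $n^{-(c-1)/(2c)}$. We reach the scale $n^{-(c-1)/2}$ and prove a corresponding lower bound. For Matérn planning with $s>c+\frac12$, this multiplies the exponent by at least $c$. The use of several penalties for one operator appears in Jin et al. [7].

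Other analyses of offline evaluation assume that the function class is closed under the Bellman operator [8]. Without closure, Wang, Foster, and Kakade [9] prove lower bounds that are exponential in the horizon. Here the horizon is two, and it is the rate in $n$ that deteriorates.

Vayer and Gribonval [10] and Pegoraro [11] show that Gaussian embeddings have no Hölder inverse. We identify the statistical cost of this instability for each rule. Our lower bound follows the modulus approach of Donoho and Liu [12]. Its use of approximation duality follows [13, 14], and the rate $\log\log n/\log n$ appears in [14] for a different problem.

## 2 Dynamic policies

### 2.1 Learning problem

We observe $n\ge3$ independent copies of $(X_1,D_1,X_2,D_2,Y)$. These are the baseline covariates, first treatment, intermediate state, second treatment, and outcome. Write $W=(D_1,X_1)$. The state lies in $\mathcal X=[-1,1]^p$. Treatments lie in a space $\mathcal D$ containing two options, labeled $0$ and $1$.

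A *policy* chooses between these options in each period, possibly at random, using the history so far. Its *value* is the mean counterfactual outcome. A *rule* is a measurable function $\pi:\mathcal X\to[0,1]$.

**Definition 2.1** (Evaluation and planning).

1. $\theta_0^\pi$ is the value of setting $D_1=1$ and then choosing $D_2=1$ with probability $\pi(X_2)$.
2. $\theta_0^*$ is the largest value of any policy. The *regret* of a policy is $\theta_0^*$ minus its value.

The rules $\pi\equiv0$ and $\pi\equiv1$ give fixed sequences.

### 2.2 Identification

**Assumption 2.1** (Sequential selection on observables). Observed states and outcomes equal their potential values under the observed treatments. Given the observed past, each treatment is independent of all later potential states and outcomes. Its conditional density is positive with respect to a measure of full support on $\mathcal D$.

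Let $\gamma_0(w,a,x)=\mathbb E[Y\mid W=w,D_2=a,X_2=x]$, and define

$$f_w^\pi=(1-\pi)\gamma_0(w,0,\cdot)+\pi\gamma_0(w,1,\cdot),\qquad f_w^*=\max_{a\in\{0,1\}}\gamma_0(w,a,\cdot).$$

Throughout, $\bullet$ stands for either a rule $\pi$ or the planning symbol $*$. Put $V^\bullet(w)=\int f_w^\bullet(x)\,\mathbb P(dx\mid w)$. The g-formula [15] gives

$$\theta_0^\pi=\mathbb E\,V^\pi(1,X_1),\qquad \theta_0^*=\mathbb E\max_{d\in\{0,1\}}V^*(d,X_1).$$

We compute all policy values by the g-formula, using the versions of $\gamma_0$ and $\mathbb P(\cdot\mid w)$ in Assumption 2.3 below.

### 2.3 Algorithm

Let $k_{\mathcal D}$, $k_1$, and $k_{\mathcal X}$ be the kernels for treatment, baseline covariates, and state. We use product kernels for tuples and write $\phi$ for every feature map. The construction in [1] takes $k_1=k_{\mathcal X}$.

**Definition 2.2** (Approximation modulus). For a bounded function $f$ on $\mathcal X$ and $t>0$, let

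$$\omega(t;f)=\inf_{b\in\mathbb R,\ h\in\mathcal H_{\mathcal X}}\big\{\|f-b-h\|_\infty+t\|h\|_{\mathcal H_{\mathcal X}}\big\}.$$

This is a seminorm in $f$, bounded by $\|f\|_\infty$. It is nondecreasing in $t$, while $\omega(t;f)/t$ is nonincreasing.

Given $c\in(1,2]$, set

$$r=\frac{c-1}{2},\qquad J=\Big\lfloor\frac{c-1}{c}\log_2n\Big\rfloor,\qquad t_j=2^{jc/2}n^{-r}\quad(0\le j\le J).$$

These choices satisfy

$$t_{j+1}\le2t_j,\qquad \tfrac12\le t_J\le1,\qquad 2^{-J/2}\asymp n^{-r/c},\qquad (2^j/n)^r=2^{-j/2}t_j.\tag{1}$$

**Algorithm 2.1** (Multilevel re-weighting). Form three disjoint folds of size $m=\lfloor n/3\rfloor$.

1. On the first fold, compute the kernel ridge regression $\hat\gamma$ of $Y$ on $(W,D_2,X_2)$, adding $2^JI$ to the kernel matrix. Define $\hat f_w$ by replacing $\gamma_0$ with $\hat\gamma$ in $f_w^\bullet$.
2. For each required $w$ and each $j\le J$, choose $(b_j,h_j)$ attaining $\omega(t_j;\hat f_w)$ within $1/n$. Set $h_{J+1}=0$.
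3. On the second fold, let $\Delta_j$ be the vector with entries $(h_j-h_{j+1})(X_{2i})$. With $K_{WW}$ the kernel matrix and $K_{Ww}$ the kernel vector, compute
$$\hat V(w)=b_0+\sum_{j=0}^J\Delta_j^\top(K_{WW}+2^jI)^{-1}K_{Ww}.$$
4. To evaluate, average $\hat V(1,X_{1i})$ over the third fold. To plan, choose the first treatment by maximizing $\hat V(d,x_1)$ and the second by maximizing $\hat\gamma(w,a,x_2)$, over $\{0,1\}$.

Step 2 is a convex problem. For measurability, take the first admissible pair in a fixed countable dense subset of $\mathbb R\times\mathcal H_{\mathcal X}$.

### 2.4 Minimax rates

**Assumption 2.2** (Regularity). The treatment and baseline spaces are Polish, and $|Y|\le1$. All kernels are continuous. We have $k_{\mathcal D}(d,d)\le1$, while $k_1$ and $k_{\mathcal X}$ equal one on the diagonal. The kernel $k_{\mathcal X}$ is characteristic and has a Hölder continuous feature map.

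Let $T$ and $T_W$ be the uncentered covariance operators of $\phi(W,D_2,X_2)$ and $\phi(W)$.

**Assumption 2.3** (Smoothness). For fixed $c\in(1,2]$ and $\zeta\ge16$:

1. $\gamma_0=T^rg$ with $\|g\|^2\le\zeta$.
2. There is an operator $E=T_W^rG$ with $\|G\|_{\mathrm{HS}}^2\le\zeta$ such that, for almost every $x_1$,
$$[Eh](d,x_1)=\int h(x)\,\mathbb P(dx\mid d,x_1)\quad\text{for all }d\in\mathcal D,\ h\in\mathcal H_{\mathcal X}.$$

These are Assumptions C.5 and C.6 of [1] with a common exponent and radius. Fix the kernels, and let $\mathcal P$ be the class of laws satisfying Assumptions 2.1–2.3. Define

$$R_n^\pi=\inf_{\hat\theta}\sup_{\mathcal P}\mathbb E|\hat\theta-\theta_0^\pi|,\qquad R_n^*=\inf_{\text{learned policies}}\ \sup_{\mathcal P}\mathbb E[\text{regret}].$$

For a probability measure $\mathbb Q$ on $\mathcal X$, write $T_{\mathbb Q}=\int\phi\otimes\phi\,d\mathbb Q$. Let $\mathcal B$ be the set of all functions $T_{\mathbb Q}^rg$ with $\mathbb Q$ arbitrary and $\|g\|\le1$. It is a subset of the unit ball of $\mathcal H_{\mathcal X}$. With $\tau_+=\max\{\tau,0\}$, put

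$$\omega_\pi(t)=\sup_{\tau\in\mathcal B}\max\{\omega(t;\tau),\omega(t;\pi\tau)\},\qquad \omega_*(t)=\sup_{\tau\in\mathcal B}\max\{\omega(t;\tau),\omega(t;\tau_+)\}.$$

**Theorem 2.1** (Upper bound). Under Assumptions 2.1–2.3, Algorithm 2.1 achieves

$$R_n^\bullet\le C\sum_{j=0}^J2^{-j/2}\omega_\bullet(t_j),$$

where $C$ depends only on $c$, $\zeta$, and $k_{\mathcal X}$.

A lower bound needs a treatment kernel that allows extrapolation. For example, take the indicator treatment kernel, no baseline covariates, and a positive state kernel. Assumption 2.3 then forces $\mathbb P(D_1=d)^{2r}\ge\min k_{\mathcal X}/\zeta$, which is strict overlap. We use instead the kernel that represents a shared baseline plus a treatment contrast.

**Assumption 2.4** (Binary treatment). $\mathcal D=\{0,1\}$ and $k_{\mathcal D}(d,d')=(1+dd')/2$.

**Theorem 2.2** (Lower bound). Under Assumptions 2.1–2.4,

$$R_n^\bullet\ge\frac1{240}\max_{0\le j\le J}2^{-j/2}\omega_\bullet(t_j).$$

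The two bounds differ by at most a constant times $J+1=O(\log n)$, uniformly over rules. Each pair of laws in the lower bound has the same propensity scores and the same outcome regression, so the difficulty lies entirely in the transition law.

For fixed sequences, $\omega_\pi(t)\le t$, and the theorems give the rate $n^{-(c-1)/(2c)}$. This is the benchmark for what follows. It concerns one sequence, whereas [1] bounds the error over all sequences at once.

## 3 Examples

### 3.1 Gaussian kernel

Let $k_{\mathcal X}$ be Gaussian, with any fixed coordinate lengthscales. The *order* $\varrho(\pi)$ is the infimum of $\beta>0$ such that $\pi$ extends to an entire function on $\mathbb C^p$ of growth $O(\exp|z|^\beta)$. It is infinite if there is no such $\beta$.

**Theorem 3.1** (Evaluation). Suppose Assumptions 2.1–2.4 hold with a Gaussian state kernel. For every rule $\pi$:

1. $R_n^\pi\to0$ if and only if $\pi$ is continuous.
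2. The best polynomial exponent is
$$\sup\{a\ge0:R_n^\pi=O(n^{-a})\}=\frac{c-1}{\max\{2c,\varrho(\pi)\}}.$$
3. If $\varrho(\pi)<2c$, then $R_n^\pi\asymp n^{-(c-1)/(2c)}$.

A probit rule with a linear index has order at most two, so it can be evaluated at the benchmark rate. A nonconstant logit rule has complex poles, so it has no polynomial rate. When $p=1$, the rules $\exp(-x^{2l})$, $l\in\mathbb N$, have order $2l$ and illustrate the intermediate regime.

**Theorem 3.2** (Planning). Under Assumptions 2.1–2.4 with a Gaussian state kernel,

$$R_n^*\asymp\frac{\log\log n}{\log n}.$$

Even at $c=2$, where [1] obtains its fastest rate, no procedure learns the best dynamic policy at a polynomial rate over this class.

### 3.2 Matérn kernel

The isotropic Matérn kernel of smoothness $s-p/2$ has the Sobolev space $W^{s,2}$ as its RKHS, with an equivalent norm [16].

**Theorem 3.3** (Planning). Suppose Assumptions 2.1–2.4 hold with a Matérn state kernel of integer order $s>p/2$. If $2s-1\ne2c$, then

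$$R_n^*\asymp n^{-\frac{c-1}{\max\{2c,\,2s-1\}}}.$$

If $2s-1=2c$, the same lower bound holds, and the upper bound has an additional factor $\log n$.

For a scalar state and $c=2$, the Matérn kernels of smoothness $1/2$ and $3/2$ give regret $n^{-1/4}$. Smoothness $5/2$ gives $n^{-1/5}$, and smoothness $7/2$ gives $n^{-1/7}$. A smoother state kernel restricts the outcome regression more, but its embedding restricts the transition law less. For planning, the second effect eventually dominates.

### 3.3 Randomized trial

Theorem 2.2 uses small propensity scores, which [1] permits. With a continuous dose, the Gaussian obstruction also arises under a fixed randomized design.

**Theorem 3.4** (Randomized doses). Suppose Assumptions 2.1–2.3 hold with a Gaussian state kernel, $\mathcal D=[0,1]$, and $k_{\mathcal D}(d,d')=(1+\min\{d,d'\})/2$. Restrict $\mathcal P$ to trials that draw each treatment independently of the past from $\frac12\delta_0+\frac12\mathrm{Unif}[0,1]$.

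1. The minimax regret still has order $\log\log n/\log n$. No rule with $\varrho(\pi)=\infty$ can be evaluated at a polynomial rate.
2. Let $p=1$ and fix $l\in\mathbb N$. Require also that the transition densities, relative to the uniform law, lie in $[\frac12,\frac32]$ and have their first $l$ derivatives in $x_2$ bounded by one. There is still no polynomial rate for planning, or for evaluating any continuous rule that has no entire extension.

## 4 Conclusion

In the two-period model of [1], with a compact state space and the treatment kernels considered here, a guarantee for fixed sequences extends only to some dynamic policies. With a Gaussian state kernel and binary treatment, polynomial evaluation is possible exactly for entire rules of finite order, and planning is logarithmic. With a sufficiently rough Matérn kernel, planning attains the rate for a fixed sequence.

The general bounds leave a logarithmic gap, and the estimator requires $c$. We have not treated longer horizons. The distinction between logit and probit is asymptotic: rules that are uniformly close have uniformly close values.

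## A Preliminaries

Constants $C$ may change from line to line. Unmarked norms are Hilbert space or operator norms.

### A.1 Source norms

For a positive operator $S$, write $|u|_S=\min\{\|g\|:S^rg=u\}$, with $|u|_S=\infty$ if there is no solution.

**Proposition A.1.**

1. If $0\preceq S\preceq S'$, then $|u|_{S'}\le|u|_S$.
2. If $S=\mathbb E[\phi(Z)\otimes\phi(Z)]$ and $\|\phi\|\le1$, then $|\mathbb E[v(Z)\phi(Z)]|_S^2\le\mathbb Ev(Z)^2$.
3. For every law in $\mathcal P$ and every $w$, we have $\omega(t;f_w^\bullet)\le3\sqrt\zeta\,\omega_\bullet(t)$.

*Proof.* (1) Since $2r\le1$, the Löwner–Heinz inequality gives $S^{2r}\preceq S'^{2r}$. Douglas's factorization lemma then gives $S^r=S'^rA$ for a contraction $A$.

(2) Let $L$ be the inclusion of the RKHS in $L^2$, so that $S=L^*L$. By polar decomposition, $L^*v=S^{1/2}g$ with $\|g\|\le\|v\|_{L^2}$. Now use $\|S^{1/2-r}\|\le1$.

(3) Let $\mathbb Q$ be the law of $X_2$. Since $\|\phi(W,D_2)\|\le1$, we have $T\preceq I\otimes T_{\mathbb Q}$. By (1), $\gamma_0=(I\otimes T_{\mathbb Q}^r)g'$ with $\|g'\|\le\sqrt\zeta$. Contracting with $\phi(w,a)$ gives $|\gamma_0(w,a,\cdot)|_{T_{\mathbb Q}}\le\sqrt\zeta$.

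Thus $\gamma_0(w,0,\cdot)\in\sqrt\zeta\,\mathcal B$, and the contrast $\tau=\gamma_0(w,1,\cdot)-\gamma_0(w,0,\cdot)$ lies in $2\sqrt\zeta\,\mathcal B$. The function $f_w^\bullet$ equals $\gamma_0(w,0,\cdot)$ plus either $\pi\tau$ or $\tau_+$. ∎

### A.2 Duality

For a signed measure $\nu$, write $\nu(f)=\int f\,d\nu$, $\|\nu\|_1=|\nu|(\mathcal X)$, and $\|\nu\|_k=\|\int\phi\,d\nu\|$.

**Proposition A.2.** For bounded measurable $f$,

$$\omega(t;f)=\sup\{\nu(f):\nu(1)=0,\ \|\nu\|_1\le1,\ \|\nu\|_k\le t\}.$$

*Proof.* Call the supremum $M$. Writing $\nu(f)=\nu(f-b-h)+\nu(h)$ shows that $M\le\omega(t;f)$.

For a nonempty finite set $S\subset\mathcal X$, the minimax theorem gives

$$\min_{b,h}\Big\{\max_S|f-b-h|+t\|h\|\Big\}=\max_{\substack{\|\nu\|_1\le1\\ \operatorname{supp}\nu\subset S}}\ \inf_{b,h}\{\nu(f)-b\nu(1)-\nu(h)+t\|h\|\}\le M.$$

Indeed, the inner infimum is $\nu(f)$ if $\nu(1)=0$ and $\|\nu\|_k\le t$, and is $-\infty$ otherwise.

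The pairs $(b,h)$ whose objective on $S$ is at most $M$ therefore form a nonempty, bounded, closed, convex set. These weakly compact sets decrease with $S$, so they have a common point. Hence $\omega(t;f)\le M$. ∎

Fix $x\ne x'$. We have $\phi(x)\in\mathcal B$, by taking $\mathbb Q=\delta_x$. The measure $(\delta_x-\delta_{x'})/4$ then gives

$$\omega_\bullet(t_J)\ge\omega_\bullet(1/2)\ge\{1-k_{\mathcal X}(x,x')\}/4>0.\tag{2}$$

## B Upper bound proof

### B.1 Regression

**Proposition B.1.** Let $(Z_i,U_i)_{i\le m}$ be i.i.d., with $\|\phi(Z)\|\le1$ and feature covariance $S$. Suppose that $U$ lies in an interval of length $2B$ and that $\mathbb E[U\mid Z]=u(Z)$, with $|u|_S<\infty$. Let $\hat u$ be kernel ridge regression with $\ell I$ added to the kernel matrix, where $\ell\ge1$.

Then $\hat u-u=e+\xi$, where $\mathbb E\|e\|\le3(\ell/m)^r|u|_S$. For each fixed $v$, conditionally on the inputs, $\langle\xi,v\rangle$ is centered and sub-Gaussian with parameter $B\|v\|/(2\sqrt\ell)$.

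*Proof.* Let $\lambda=\ell/m$, let $\hat S$ be the empirical covariance, and put $A=\lambda(\hat S+\lambda)^{-1}$. The decomposition holds with

$$e=-Au,\qquad \xi=(m\hat S+\ell)^{-1}\sum_i\{U_i-u(Z_i)\}\phi(Z_i).$$

The squared weights on the residuals in $\langle\xi,v\rangle$ sum to

$$\|(m\hat S)^{1/2}(m\hat S+\ell)^{-1}v\|^2\le\|v\|^2/(4\ell).$$

Hoeffding's lemma gives the claim for $\xi$.

For $e$, put $z=(S+\lambda)^{-1}u$, so that $u=\lambda z+(S-\hat S)z+\hat Sz$. We have $\|A\|\le1$ and $\|A\hat S^{1/2}\|\le\sqrt\lambda/2$. Also,

$$\mathbb E\|(S-\hat S)z\|^2\le\|S^{1/2}z\|^2/m\le\lambda\|S^{1/2}z\|^2,\qquad \mathbb E\|\hat S^{1/2}z\|^2=\|S^{1/2}z\|^2.$$

Therefore $\mathbb E\|e\|\le\lambda\|z\|+\frac32\sqrt\lambda\|S^{1/2}z\|$. Apply $x^a/(x+\lambda)\le\lambda^{a-1}$ with $a=r$ and $a=r+\frac12$ to finish. ∎

### B.2 Target parameters

*Proof of Theorem 2.1.* Fix $w=(d,x_1)$ at which the identity in Assumption 2.3 holds, and let

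$$\varepsilon(w)=\max_{a\in\{0,1\}}\|\hat\gamma(w,a,\cdot)-\gamma_0(w,a,\cdot)\|_\infty.$$

*Outcome regression.* Apply Proposition B.1 with $\ell=2^J$. Since $m\ge n/5$, (1) bounds the expected bias by $C2^{-J/2}$. The process $x\mapsto\langle\xi,\phi(w,a)\otimes\phi(x)\rangle$ has sub-Gaussian increments for the metric $2^{-J/2}\|\phi(x)-\phi(x')\|$. A Hölder image of a cube has a finite entropy integral, so Dudley's inequality gives

$$\mathbb E\varepsilon(w)\le C2^{-J/2}.\tag{3}$$

*Re-weighting.* Condition on the first fold, and set $\kappa_j=\omega(t_j;\hat f_w)+1/n$. The monotonicity properties of $\omega$ give $\kappa_{j+1}\le2\kappa_j$ and

$$\|h_j-h_{j+1}\|\le2\kappa_j/t_j.$$

The function $h_j-h_{j+1}$ is uniformly within $3\kappa_j$ of a constant. For $j<J$, this follows by comparing both approximants with $\hat f_w$. For $j=J$, it follows from $\|h_J\|_\infty\le\kappa_J/t_J\le2\kappa_J$.

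Apply Proposition B.1 to the response $(h_j-h_{j+1})(X_2)$ with $\ell=2^j$. Its regression function $E(h_j-h_{j+1})$ has source norm at most $2\sqrt\zeta\,\kappa_j/t_j$. By (1), the expected absolute error at $w$ is at most

$$C\{(2^j/n)^r\kappa_j/t_j+2^{-j/2}\kappa_j\}\le C2^{-j/2}\kappa_j.$$

These regression functions sum to $Eh_0$, and $\|f_w^\bullet-b_0-h_0\|_\infty\le\varepsilon(w)+\kappa_0$. Proposition A.1 gives

$$\kappa_j\le3\sqrt\zeta\,\omega_\bullet(t_j)+\varepsilon(w)+1/n.$$

Sum over $j$ and use (3). The terms of order $2^{-J/2}$ are absorbed by (2), leaving

$$\mathbb E|\hat V(w)-V^\bullet(w)|\le C\sum_{j=0}^J2^{-j/2}\omega_\bullet(t_j).\tag{4}$$

*Evaluation and planning.* Since $|V^\bullet|\le\sqrt\zeta$, averaging over the third fold adds at most $Cn^{-1/2}$, which (2) also absorbs. For planning, the regret at $x_1$ is at most

$$\sum_{d\in\{0,1\}}\big\{|\hat V(d,x_1)-V^*(d,x_1)|+2\varepsilon(d,x_1)\big\}.$$

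Integrate over $x_1$ and apply (3) and (4). ∎

Suppose that $\omega_\bullet(t)=O(t^b)$ with $0<b\le1$. The sequence $2^{-j/2}t_j^b$ is geometric, with first term $n^{-rb}$ and last term of order $n^{-r/c}$. Consequently,

$$R_n^\bullet=O\big(n^{-r\min\{b,1/c\}}\big),\quad\text{with an extra factor }\log n\text{ if }b=1/c.\tag{5}$$

## C Lower bound proof

### C.1 Two transition laws

In this subsection $\mathcal D$ is $\{0,1\}$ or $[0,1]$, with $k_{\mathcal D}=(1+\min\{d,d'\})/2$. On $\{0,1\}$ this is the kernel of Assumption 2.4. Put $\psi(d)=3d^2-2d^3$.

Take $X_1$ constant. Its feature is a unit vector, which we omit from tensor products. Draw $D_1$ and $D_2$ independently of the past, from laws of full support that each give mass at least $1/2$ to zero. Let $T_1,T_2$ be their covariance operators, and suppose $|\psi|_{T_2}\le10$.

**Proposition C.1.** Let $|\tau|_{T_{\mathbb Q}}\le1$. Take $f\in\{\tau,\pi\tau\}$ for evaluation, or $f\in\{\tau,\tau_+\}$ for planning. Let $\nu(1)=0$, and let $\mathbb P_0$ be a probability measure with $2\mathbb P_0\ge\mathbb Q$ and $2\mathbb P_0\ge|\nu|$. Let $u:\mathcal D\to[0,1]$ satisfy $u(0)=0$ and $u(1)=1$. Suppose

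$$0<\eta\le\tfrac18,\qquad \eta|u|_{T_1}\|\nu\|_k\le1,\qquad n\eta^2\,\mathbb Eu(D_1)^2\le\tfrac1{128}.$$

Then there are two laws in $\mathcal P$, with transitions $\mathbb P_\pm(\cdot\mid d)=\mathbb P_0\pm\eta u(d)\nu$, over which the minimax risk is at least $\eta|\nu(f)|/30$.

*Proof.* The transitions are probability measures because $|d\nu/d\mathbb P_0|\le2$. Let $\chi=1$ if $f=\tau$, and $\chi=\psi$ otherwise. Draw $Y\in\{-1,1\}$ with conditional mean $\gamma_0=\chi(d_2)\tau(x_2)/10$. Generating each variable from independent noise gives Assumption 2.1. By construction, $f_w^\bullet=f/10$.

*Smoothness.* The constant function is $1=2\phi(0)$. Proposition A.1(2), with $v=2\cdot\mathbf 1\{D_i=0\}/\mathbb P(D_i=0)$, gives $|1|_{T_i}\le\sqrt8$. Since $Eh=\mathbb P_0(h)\,1\pm\eta\,\nu(h)\,u$, we can write $E=T_1^rG$ with

$$\|G\|_{\mathrm{HS}}\le\sqrt8+\eta|u|_{T_1}\|\nu\|_k<4.$$

Restricting to $D_1=0$ gives $T\succeq\frac14S_0\otimes T_2\otimes T_{\mathbb Q}$, where $S_0=\phi(0)\otimes\phi(0)$. Since $|1|_{S_0}\le2$ and $|\chi|_{T_2}\le10$, Proposition A.1(1) yields $|\gamma_0|_T\le2\cdot4^r\le4$. Both laws therefore belong to $\mathcal P$.

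*Testing.* Relative to the law with $\eta=0$, one observation has $\chi^2$ divergence at most $4\eta^2\mathbb Eu(D_1)^2\le1/(32n)$. The Kullback–Leibler divergence of the sample is thus at most $1/32$. By Pinsker's inequality and the triangle inequality, the two sample laws are within $1/4$ in total variation.

Put $\Delta=\eta|\nu(f)|/10$. The evaluation targets differ by $2\Delta$, so any estimator has average absolute error at least $3\Delta/4$. In planning, the best first treatment differs between the two laws, and the wrong choice costs at least $\Delta$. The average regret is therefore at least $3\Delta/8$. ∎

### C.2 Target parameters

*Proof of Theorem 2.2.* Fix $j\le J$. Let $D_2$ be a fair coin, and set

$$\mathbb P(D_1=1)=q=\frac{2^j}{2n},\qquad u(d)=d,\qquad \eta=\frac{2^{-j/2}}8.$$

In orthonormal coordinates, $\phi(d)=(1,d)/\sqrt2$. Hence $\|u\|=\sqrt2$ and $T_1\succeq(q/6)I$, so $|u|_{T_1}\le\sqrt{12}\,q^{-r}$. The same calculation with $q=1/2$ gives $|\psi|_{T_2}\le\sqrt{24}$.

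Take $\tau\in\mathcal B$ with its measure $\mathbb Q$, and any nonzero $\nu$ admissible in Proposition A.2 at $t=t_j$. Put $\mathbb P_0=\frac12(\mathbb Q+|\nu|/\|\nu\|_1)$. By (1),

$$\eta|u|_{T_1}\|\nu\|_k\le\sqrt{24}/8<1,\qquad n\eta^2q=1/128.$$

Proposition C.1 gives $R_n^\bullet\ge2^{-j/2}\nu(f)/240$. Take suprema over $\nu$, $f$, and $j$. ∎

The cases $j=0$ and $j=J$, together with (2), give

$$R_n^\bullet\gtrsim\omega_\bullet(n^{-r})+n^{-r/c}.\tag{6}$$

## D Gaussian kernel

### D.1 Polynomial approximation

Let $\mathcal E_N(f)$ be the uniform distance on $\mathcal X$ from $f$ to the polynomials of total degree at most $N$, for $N\ge1$. We use these classical facts [17].

- Jackson's theorem gives $\mathcal E_N(f)\le C\operatorname{Lip}(f)/N$. It also gives $\mathcal E_N(f)=O(N^{-2})$ for $f\in C^2[-1,1]$.
- Bernstein's theorem gives $\mathcal E_N(|y|)\asymp1/N$ on $[-1,1]$.
- A complex polynomial of degree $N$ bounded by one on $[-1,1]$ satisfies $|P(z)|\le(1+2|z|)^N$. Its $i$th derivative is bounded on $[-1,1]$ by $N^{2i}$.

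Write $\varphi=k_{\mathcal X}(0,\cdot)$, and let $\sigma$ be the vector of lengthscales. By [18], $\mathcal H_{\mathcal X}$ consists of the functions $h=\varphi\sum_\alpha a_\alpha x^\alpha$ with

$$\|h\|^2=\sum_\alpha a_\alpha^2\,\alpha!\,\sigma^{2\alpha}<\infty.$$

By Cauchy–Schwarz, both $h$ and $h/\varphi$ are entire and bounded by $\|h\|\exp(C|z|^2)$.

Parts 2 and 3 of the next proposition are Bernstein's relation between growth and approximation.

**Proposition D.1.**

1. A real polynomial $P$ of degree at most $N$ satisfies $|P(z)|\le C^N(1+|z|)^N\|P\|_\infty$ and $\|\varphi P\|\le C^N\sqrt{N!}\,\|P\|_\infty$.
2. If $F$ is entire and $|F(z)|\le M\exp(B|z|^\beta)$, its homogeneous Taylor parts satisfy
$$\|F_i\|_\infty\le MC^i(i!)^{-1/\beta},\qquad \sum_{i>N}\|F_i\|_\infty\le MC^N(N!)^{-1/\beta},$$
where $C$ depends on $B,\beta,p$.
3. If $\mathcal E_N(F)\le C^N(N!)^{-1/\beta}$ for all large $N$, then $F$ extends to an entire function of order at most $\beta$.
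4. There is a constant $A$ such that $\epsilon_N=A^N/\sqrt{N!}$ satisfies $\mathcal E_N(h)\le\epsilon_N\|h\|$ for $h\in\mathcal H_{\mathcal X}$, and $\mathcal E_N(f)\le\omega(\epsilon_N;f)$ for bounded $f$.

*Proof.* (1) Apply the univariate growth bound in each coordinate. It bounds $P$ on the unit torus by $3^{pN}\|P\|_\infty$. By Parseval, the same quantity bounds the Euclidean norm of the coefficients. Both claims follow, using $\alpha!\le N!$.

(2) For $i\ge1$, apply Cauchy's estimate to $z\mapsto F(zx)$ on the circle of radius $i^{1/\beta}$. Sum the resulting bounds using $(N+i)!\ge N!\,i!$.

(3) Let $P_N$ be best approximants. By (1), the terms of $\sum_N(P_{N+1}-P_N)$ are at most $C^N(N!)^{-1/\beta}(1+|z|)^{N+1}$ in absolute value. For $R>0$,

$$\sum_NR^N(N!)^{-1/\beta}\le2\sup_N(2R)^N(N!)^{-1/\beta}\le2\exp\{(2R)^\beta/\beta\}.$$

The series therefore converges locally uniformly, and its sum has order at most $\beta$.

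(4) Apply (2) with $\beta=2$. Then use $\mathcal E_N(f)\le\|f-b-h\|_\infty+\mathcal E_N(h)$. ∎

### D.2 Moduli

**Proposition D.2.** As $t\to0$:

1. If $0<b<\min\{1,2/\varrho(\pi)\}$, then $\omega_\pi(t)=O(t^b)$.
2. If $\omega_\pi(t)=O(t^b)$ for some $b>0$, then $\varrho(\pi)\le\max\{2,2/b\}$.
3. $\omega_\pi(t)\to0$ if and only if $\pi$ is continuous.
4. $\omega_*(t)\asymp\log\log(1/t)/\log(1/t)$.

*Proof.* For $\tau\in\mathcal B$ we have $\omega(t;\tau)\le t$, so only $\pi\tau$ and $\tau_+$ need attention.

(1) Choose $\max\{2,\varrho(\pi)\}<\beta<2/b$. The function $F=\pi\tau/\varphi$ satisfies the hypothesis of Proposition D.1(2), uniformly over $\|\tau\|\le1$. Set $h=\varphi\sum_{i\le N}F_i$. Applying Proposition D.1(1) to each $F_i$ gives $\|h\|\le C^N(N!)^{1/2-1/\beta}$. Thus

$$\omega(t;\pi\tau)\le C^N(N!)^{-1/\beta}\big(1+t\sqrt{N!}\big).$$

Take the largest $N$ with $t\sqrt{N!}\le1$. Then $N=o(\log(1/t))$ and $N!>t^{-2}/(N+1)$. The bound is $t^{2/\beta-o(1)}=O(t^b)$.

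(2) Since $\varphi\in\mathcal B$, Proposition D.1(4) gives $\mathcal E_N(\pi\varphi)\le C\epsilon_N^b$. Hence $\pi\varphi$ is entire of order at most $2/b$. The function $1/\varphi$ is entire of order two, which proves the claim.

(3) If the modulus vanishes, $\pi\varphi$ is a uniform limit of continuous functions. Conversely, approximate a continuous $\pi$ by a polynomial $P$. Then $\omega(t;\pi\tau)\le\|\pi-P\|_\infty+\omega(t;P\tau)$. The last term vanishes uniformly in $\tau$, by the argument for (1).

(4) Write $L=\log(1/t)/\log\log(1/t)$. For $\|\tau\|\le1$, Cauchy's estimates show that the functions $\tau_+/\varphi$ are uniformly bounded and uniformly Lipschitz. Jackson's theorem and Proposition D.1(1) give

$$\omega(t;\tau_+)\le C/N+tC^N\sqrt{N!}.$$

For $N=\lfloor L\rfloor$, the second term is at most $t^{1/2-o(1)}$. This proves the upper bound.

For the lower bound, let $\iota=(1,0,\dots,0)$ and

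$$\tau^\circ=\tfrac12\{\phi(\iota)-\phi(-\iota)\}.\tag{7}$$

Proposition A.1(2) shows that $\tau^\circ\in\mathcal B$. Along the first axis, $\tau^\circ(y)$ is smooth and odd, has the sign of $y$, and has slope $a>0$ at zero. Hence $\tau^\circ_+(y)-ay_+$ is $C^2$. The theorems of Jackson and Bernstein give $\mathcal E_N(\tau_+^\circ)\gtrsim1/N$ for large $N$.

Taking $N=\lceil3L\rceil$ makes $\epsilon_N\le t$ for small $t$. Proposition D.1(4) then gives $\omega_*(t)\gtrsim1/L$. ∎

### D.3 Target parameters

*Proof of Theorem 3.1.* If $R_n^\pi\to0$, then (6) and Proposition D.2(3) show that $\pi$ is continuous. The converse follows from Theorem 2.1 and dominated convergence, because $t_j\to0$ for each fixed $j$ and $\omega_\pi\le1$.

Proposition D.2(1) and (5) give every exponent below the value in part 2. If $\varrho(\pi)<2c$, we may take $b>1/c$, and (5) and (6) prove part 3.

Finally, suppose $R_n^\pi=O(n^{-a})$ with $a>0$. By (6), we have $a\le r/c$ and $\omega_\pi(n^{-r})=O(n^{-a})$. Monotonicity gives $\omega_\pi(t)=O(t^{a/r})$. Proposition D.2(2) now yields $\varrho(\pi)\le\max\{2,2r/a\}=2r/a$. Thus $a\le(c-1)/\max\{2c,\varrho(\pi)\}$. ∎

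*Proof of Theorem 3.2.* The lower bound follows from (6) and Proposition D.2(4). In Theorem 2.1, the terms with $j\le J/2$ have $t_j\le n^{-r/2}$ and sum to $O(\log\log n/\log n)$. The remaining terms sum to $O(2^{-J/4})$, which is polynomially small. This upper bound does not use Assumption 2.4. ∎

## E Matérn kernel

*Proof of Theorem 3.3.* If $s=1$, then $p=1$, and taking the positive part does not increase the $W^{1,2}$ norm. So $\omega_*(t)=O(t)$, and (5) and (6) prove the result. For $s\ge2$, the same two bounds reduce the theorem to

$$\omega_*(t)\asymp t^{1/(s-1/2)}\qquad(t\to0).$$

*Lower bound.* Write $x=(y,x')$ and use $\tau^\circ$ from (7). The radial profile of the kernel is smooth, with negative derivative, away from zero. Therefore $\tau^\circ$ has the sign of $y$, and $\tau^\circ(\delta,x')\gtrsim\delta$ uniformly in $x'$ for small $\delta>0$. Define

$$\nu(h)=2^{-s}\operatorname*{avg}_{x'\in[-1,1]^{p-1}}\ \sum_{i=0}^s(-1)^i\binom si h\big((1-i)\delta,x'\big).$$

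Then $\nu(1)=0$ and $\|\nu\|_1=1$. Only $i=0$ contributes to $\nu(\tau^\circ_+)$, so $\nu(\tau^\circ_+)\gtrsim\delta$. The integral formula for a finite difference and Cauchy–Schwarz give

$$|\nu(h)|\le C\delta^{s-1}\operatorname*{avg}_{x'}\int_{(1-s)\delta}^{\delta}|\partial_y^sh|\,dy\le C\delta^{s-1/2}\|h\|.$$

Proposition A.2 yields $\omega_*(C\delta^{s-1/2})\gtrsim\delta$.

*Upper bound.* Let $\|\tau\|\le1$. By extension and density, we may take $\tau$ smooth on $\mathbb R^p$, supported in a fixed ball, with bounded $W^{s,2}$ norm. Since $s>p/2$, Sobolev embedding and the Gagliardo–Nirenberg inequalities give

$$\|\tau\|_\infty\le C,\qquad \|\partial^\alpha\tau\|_{L^{2s/|\alpha|}}\le C\quad(1\le|\alpha|\le s).\tag{8}$$

Choose a smooth $F$ with $F(0)=0$ and $F(y)=y_+$ for $|y|\ge1$. For $0<\delta\le1$, put $F_\delta(y)=\delta F(y/\delta)$. Then $\|F_\delta(\tau)-\tau_+\|_\infty\le C\delta$.

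Each derivative of $F_\delta(\tau)$ of order between $1$ and $s$ is a sum of terms $F_\delta^{(l)}(\tau)\prod_{i=1}^l\partial^{\alpha_i}\tau$, with $|\alpha_i|\ge1$ and $\sum_i|\alpha_i|\le s$. If $l<s$, Hölder's inequality and (8) bound the $L^2$ norm of this term by $C\delta^{1-l}\le C\delta^{2-s}$.

If $l=s$, all the factors are first derivatives. We integrate by parts, a device from the theory of composition operators [19]. Let $\Lambda(y)=\int_{-\infty}^y(F_\delta^{(s)})^2$, so that $\|\Lambda\|_\infty\le C\delta^{3-2s}$. For each coordinate $i$, (8) and Hölder's inequality give

$$\int F_\delta^{(s)}(\tau)^2(\partial_i\tau)^{2s}=-(2s-1)\int\Lambda(\tau)(\partial_i\tau)^{2s-2}\partial_i^2\tau\le C\delta^{3-2s}.$$

The square of any product of $s$ first derivatives is at most $\sum_i(\partial_i\tau)^{2s}$. Thus $\|F_\delta(\tau)\|\le C\delta^{3/2-s}$, and

$$\omega(t;\tau_+)\le C(\delta+t\delta^{3/2-s}).$$

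Take $\delta=t^{1/(s-1/2)}$. ∎

## F Randomized trial

*Proof of Theorem 3.4.* The treatment RKHS has squared norm $2u(0)^2+2\int_0^1(u')^2$. Let $u\in W^{2,2}$ satisfy $u(0)=u'(0)=u'(1)=0$. Integration by parts gives $u=\mathbb E[v(D)\phi(D)]$, with $v(0)=0$ and $v=-4u''$ on $(0,1]$. By Proposition A.1(2),

$$|u|_{T_1}^2=|u|_{T_2}^2\le8\int_0^1(u'')^2.$$

In particular, $|\psi|_{T_2}\le\sqrt{96}<10$. Define $u_n(d)=\psi(1-n(1-d))$ on $[1-1/n,1]$, and $u_n=0$ elsewhere. Then

$$|u_n|_{T_1}\le10n^{3/2},\qquad \mathbb Eu_n(D_1)^2\le1/(2n).$$

Proposition C.1 applies with $\eta=1/10$. For $f$, $\nu$, and $\mathbb P_0$ as in that proposition,

$$\text{minimax risk}\ \ge|\nu(f)|/300\qquad\text{whenever }\|\nu\|_k\le n^{-3/2}.\tag{9}$$

*Part 1.* Choose $\mathbb P_0$ as in the proof of Theorem 2.2. By Proposition A.2, the risk is at least $\omega_\bullet(n^{-3/2})/300$. Both lower bounds follow from parts 2 and 4 of Proposition D.2. The upper bound for planning was proved in Appendix D.3.

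*Part 2.* Let $\mathbb P_0=\mathbb Q$ be uniform. Let $L_N$ be the Legendre polynomial of degree $N\ge2$, normalized so that $\|L_N\|_\infty=1$, and put $\nu_N=N^{-2l}L_N\mathbb Q$. The derivative bound in Appendix D.1 shows that the resulting transition densities satisfy the restrictions of the theorem. Orthogonality and Proposition D.1(4) give $\|\nu_N\|_k\le\epsilon_{N-1}$.

For $|v|\le1$, the function $\tau_v=\int v\phi\,d\mathbb Q$ satisfies $|\tau_v|_{T_{\mathbb Q}}\le1$. Let $f=\pi\tau_v$ for evaluation, or $f=(\tau_v)_+$ for planning. Suppose the risk is $O(n^{-a})$ for some $a>0$. Applying (9) with $n=\lfloor\epsilon_{N-1}^{-2/3}\rfloor$ gives, for large $N$,

$$\Big|\int fL_N\,d\mathbb Q\Big|\le CN^{2l}\epsilon_{N-1}^{2a/3}.$$

This decays faster than every exponential in $N$. Since $|L_N(z)|\le(1+2|z|)^N$, the Legendre series of the continuous function $f$ defines an entire extension.

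For planning, take $v(x)=x$. Then $(\tau_v)_+$ vanishes on $[-1,0]$ and is positive on $(0,1]$, which is impossible for an entire function.

For evaluation, $\pi\tau_v$ is entire for every $v$. Taking $v=1$ shows that $\pi$ has a meromorphic extension. At any $z\in\mathbb C$, some $\tau_v(z)$ is nonzero, because $k_{\mathcal X}(z,\cdot)$ does not vanish identically. The extension therefore has no poles, so $\pi$ is entire. ∎
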